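# The $k$-Steiner ratio of node-weighted unit disk graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Several algorithms for node-weighted Steiner tree in unit disk graphs assemble a solution from optimal trees on at most $k$ terminals, paying for a node once in every tree that uses it. Xu et al. (Optim Lett, 2010) bounded the resulting loss by a factor of about $1+4/\log_2k$. We ask what the worst-case loss actually is. Let $r=\lfloor\log_4k\rfloor$ and $R_k=1+4/(3r-1+k/4^r)$. If the small trees may be chosen fractionally, the loss is exactly $R_k$ for every $k\ge2$. If they are chosen integrally, it is $R_k+O(1/(k\log k))$ as $k\to\infty$, so the right constant is $8/3$ instead of $4$. The two versions differ at $k=3$, where the integral loss is exactly $17/5$. The results involving $R_k$ have analogues for node-weighted trees of any fixed maximum degree at least four. As applications, we improve the bound of the $k$-Restricted Relative Greedy Algorithm for every fixed $k\geq3$, and obtain a $17/5$-approximation from pairs and triples of terminals.

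**Keywords** Node-weighted Steiner tree · Unit disk graph · Steiner ratio · Hypergraphic relaxation

## 1 Introduction

Consider a connected graph $G=(V,E)$ with nonnegative node weights $c$ and a set $S$ of terminals of weight zero. For $\tau\subseteq S$, let $cost(\tau)$ be the least weight of a subtree of $G$ containing $\tau$. The problem node-weighted Steiner tree (NWST) asks for a tree attaining $smt(S)=cost(S)$. We study it in *unit disk graphs* (UDGs), whose nodes are distinct points of the plane, adjacent when their distance is at most one. A *$k$-restricted Steiner cover* is a connected hypergraph on $S$ whose edges have between $2$ and $k$ terminals. Its cost is the sum of the costs of its edges, and the least such cost is $smt_k(S)$. The *$k$-Steiner ratio* $\sigma_k$ of a class of graphs is the supremum of $smt_k(S)/smt(S)$ over its instances with $smt(S)>0$.

For edge weights, Borchers and Du [2] determined the corresponding ratio for every $k$. For node weights it is unbounded in general, as stars show. Xu et al. [11] adapted the construction of [2] to prove that UDGs satisfy

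$$\sigma_k\le\rho_k:=1+\frac4{\lfloor\log_2k\rfloor-1+k/2^{\lfloor\log_2k\rfloor}}.$$

They derived three approximation algorithms from this bound, improving on Zou et al. [13]. They remarked that $\rho_k$ converges slowly, but gave no lower bound. Related decompositions are known for unit weights [1,5] and for power costs [6], and unweighted Steiner tree in UDGs has an approximation scheme [8]. We know of no improvement of $\rho_k$ for arbitrary node weights.

In this paper, we determine how much of this loss is real. We also consider the *fractional* ratio $\sigma_k^*\le\sigma_k$, in which covers are replaced by solutions of the hypergraphic relaxation. For UDGs, with $R_k$ as in the abstract, we prove that

$$\sigma_k^*=R_k\quad(k\ge2),\qquad \sigma_k=R_k+O\!\left(\frac1{k\log k}\right)\quad(k\to\infty),\qquad \sigma_3=\frac{17}5>R_3.$$

The constant in the error term is large, so we also give the explicit bound $\sigma_k\le R_{k/4}$ for $k>4$. We do not determine $\sigma_k$ exactly for $k\ge4$.

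The lower bounds use complete trees with geometric weights, as in [2]. The main difficulty lies in the upper bounds. The periodic labeling of [2] is designed for binary trees, and making a tree binary, as in [11], loses a constant factor in $\sigma_k-1$. Instead, we pass down the tree a distribution of the number of terminals that a component may still collect. We control this distribution by inequalities that survive any sequence of degrees.

We end this section with some notation. Write $a_+=\max(a,0)$, and let $\delta_s$ be the unit mass at $s$. For a finitely supported measure $\nu$ on $[1,\infty)$, put

$$H_\nu(x)=\int(x-s)_+\,d\nu(s).$$

This function is convex, and $H_\nu(1)=0$. In a rooted tree, $d_v$ is the number of children of $v$ and $p(v)$ is its parent.

## 2 $k$-Restricted Steiner ratios

For a partition $\pi$ of $S$, let $\pi(\tau)$ be the number of its classes that meet $\tau$. A *fractional $k$-restricted Steiner cover* assigns a number $\xi_\tau\ge0$ to each $\tau\subseteq S$ with $2\le|\tau|\le k$, so that

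$$\sum_\tau\xi_\tau(\pi(\tau)-1)\ge|\pi|-1\quad\text{for every partition }\pi.\tag{1}$$

This is the partition form of the hypergraphic relaxation (see [4]), and every Steiner cover satisfies it. The cost of $\xi$ is $\sum_\tau\xi_\tau cost(\tau)$. We define $\sigma_k^*$ by using the least such cost in place of $smt_k(S)$.

Fix an integer $b\ge3$; for UDGs we take $b=4$. Hidden constants depend only on $b$. For $s\ge0$, define the nondecreasing concave function

$$\Phi(s)=\min_{i=0,1,2,\dots}\left\{i(1-1/b)+s/b^i\right\}.$$

We have $\Phi(s)=s$ for $s\le1$, and

$$\Phi(s)-\Phi(s/b)=(1-1/b)\min(1,s).\tag{2}$$

By concavity, it follows that

$$\Phi(s)-\Phi(s/\lambda)\le1-1/\lambda\qquad(1\le\lambda\le b).\tag{3}$$

For real $K>1$ and $r=\lfloor\log_bK\rfloor$, put

$$C_K=\frac1{\Phi(K)-1}=\frac b{(b-1)r-1+K/b^r},\qquad R_K=1+C_K.$$

For $b=4$ we have $R_k<\rho_k$ whenever $k\ge3$. Table 1 compares the two.

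**Table 1** The bound $\rho_k$ of [11] and the exact fractional ratio $R_k$ of UDGs

| $k$ | 2 | 3 | 4 | 5 | 8 | 16 | 64 | $2^{40}$ |
|---|---|---|---|---|---|---|---|---|
| $\rho_k$ | 5 | 11/3 | 3 | 25/9 | 7/3 | 2 | 5/3 | 11/10 |
| $R_k$ | 5 | 3 | 7/3 | 29/13 | 2 | 5/3 | 13/9 | 16/15 |

Once $K$ is chosen, we write $C=C_K$ and $\eta(x)=\Phi(K)-\Phi(K/x)$. Then

$$\eta(\lambda x)\le\eta(x)+1-1/\lambda\qquad(1\le\lambda\le b),\tag{4}$$

$$x\eta(x)\ge x-1\qquad(x\ge b,\text{ with equality at }x=b),\tag{5}$$

$$Cx\eta(x)=(1+C)x-CK\qquad(x\ge K).\tag{6}$$

Here (5) holds because $x\eta(x)$ is a maximum of affine functions, and equals $0$ at $x=1$ and $b-1$ at $x=b$.

A *$b$-tree* is a rooted node-weighted tree $T$ whose terminals are its leaves and whose internal nodes have between $2$ and $b$ children. Its total weight $c(T)$ equals $smt(S)$.

**Lemma 2.1** *Trees of maximum degree at most $b+1$ have the same ratios $\sigma_k$ and $\sigma_k^*$ as $b$-trees. UDGs have the same ratios as $4$-trees.*

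*Proof* Given a tree of maximum degree at most $b+1$, repeatedly delete non-terminal leaves, and then split it at its terminals into full components. Covers of these components, integral or fractional, add up to a cover of $S$. Root each component at a new zero-weight node on one of its edges. Suppress every node with one child, moving its weight to its nearest ancestor with at least two children. This preserves the total weight and decreases no $cost(\tau)$. The result is a $b$-tree, which proves the first claim.

In a UDG, the nodes of an optimal solution have a Euclidean minimum spanning tree of maximum degree at most five [9]. Its edges have length at most one, so the preceding reduction applies to it, as in [11].

Conversely, draw a $4$-tree in the plane with smooth noncrossing edges that are straight near their ends and meet at angles of at least $72^\circ$. Enlarge the drawing, and subdivide the edges with zero-weight nodes at consecutive distances in $[0.9,1]$. Since $1.8\sin36^\circ>1$, after sufficient enlargement the UDG on these points is exactly the subdivided tree. Every $cost(\tau)$ is unchanged. □

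**Lemma 2.2** *For $b$-trees, $\sigma_k^*\ge R_k$ for every $k\ge2$. For $4$-trees, $\sigma_3\ge17/5$.*

*Proof* Take the complete $b$-ary tree of depth $n$, and give weight $b^{-i}$ to each node of depth $i<n$. Its total weight is $n$. For a terminal set $\tau$ with $2\le|\tau|\le k$, let $t(\tau)$ be the depth of its lowest common ancestor. Let $n_i(\tau)$ be the number of nodes of depth $i$ with a descendant in $\tau$. Then $cost(\tau)=Y(\tau)+Z(\tau)$, where

$$Y(\tau)=\sum_{i=0}^{n-1}b^{-i}(n_i(\tau)-1),\qquad Z(\tau)=\sum_{i=t(\tau)}^{n-1}b^{-i}.$$

Applying (1) to the partition given by each depth, every fractional cover satisfies

$$\sum_\tau\xi_\tau Y(\tau)\ge\sum_{i=0}^{n-1}b^{-i}(b^i-1)\ge n-2.$$

Since $n_{t(\tau)+m}(\tau)\le\min(k,b^m)$, the quotient $Y(\tau)/Z(\tau)$ is at most a weighted average of initial terms of the nondecreasing sequence $\min(k,b^m)-1$, with weights $b^{-m}$. Extending the average to all $m$ and using (2), we get

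$$\frac{Y(\tau)}{Z(\tau)}\le(1-1/b)\sum_{m\ge0}b^{-m}\left(\min(k,b^m)-1\right)=\Phi(k)-1.$$

So every fractional cover costs at least $R_k(n-2)$. Letting $n\to\infty$ proves the first claim.

Now let $b=4$, and take an integral $3$-restricted cover. Let $A_i$ be the number of its sets with $t(\tau)\le i$, and put $A_{-1}=0$. Fix $i<n$, and contract every subtree rooted at depth $i+1$. If a node of depth $i$ is the lowest common ancestor of $q$ sets, these sets leave its four children in at least $\max(1,4-2q)\ge3-q$ connected classes. Each of the $A_{i-1}$ higher sets lowers the total number of classes by at most two. Connectivity therefore gives

$$3\cdot4^i-(A_i-A_{i-1})-2A_{i-1}\le1.$$

Multiplying by $4^{-i}$ and summing yields $\frac54\sum_{i<n}4^{-i}A_i\ge3n-2$. The sum $\sum_{i<n}4^{-i}A_i$ is the total of $Z(\tau)$ over the cover. Hence the cover costs at least $n-2+\frac45(3n-2)$, and the second claim follows. □

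## 3 Fractional Steiner covers

In this section $K=k$. A measure $\nu$ on $\{1,\dots,k\}$ is *admissible* if it has mass $1+C$ and

$$H_\nu(x)\le Cx\eta(x)\qquad\text{for all integers }x\ge b.$$

By (6), the conditions with $x\ge k$ all say that $\int s\,d\nu\ge Ck$. In particular, $(1+C)\delta_k$ is admissible.

A *splitting* of $\nu$ chooses for each $s$ a number $j\le s$, possibly at random, and divides $s$ into $j$ integer parts that differ by at most one. Integrals below include the average over this choice. Let $\omega$ be the resulting measure on the parts. For integers $x$,

$$H_\omega(x)=\int(jx-s)_+\,d\nu.$$

**Lemma 3.1** *Let $\nu$ be admissible and $2\le d\le b$. There is a splitting with $1\le j\le d$ such that $\int(j-1)\,d\nu=d-1$ and $\nu'=\omega/d+C(1-1/d)\delta_k$ is admissible.*

*Proof* For real $y\in[1,k]$, let $j_y(s)=\min(d,\lceil s/y\rceil)$. Convexity and (5) give $H_\nu(d)\le C(d-1)$, so

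$$\int j_1\,d\nu=d(1+C)-H_\nu(d)\ge d+C>\int j_k\,d\nu.$$

The function $y\mapsto\int j_y\,d\nu$ is a nonincreasing, right-continuous step function. Let $y$ be the least point where it is at most $d+C$. If $y>1$, mix $j_y$ with its left limit; if $y=1$, use $j_1$. We obtain a splitting with $\int j\,d\nu=d+C$, in which

$$(j-1)y\le s\quad\text{always},\qquad s\le jy\quad\text{if }j<d.$$

Moreover, $y$ is a fraction with denominator at most $d-1$, and

$$\int(j-1)\,d\nu=d-1,\qquad\int(d-j)\,d\nu=(d-1)C.\tag{7}$$

The measure $\nu'$ has mass $1+C$ and satisfies $\int s\,d\nu'\ge Ck$. It remains to prove $H_\omega(x)\le Cdx\eta$ for integers $b\le x<k$, where we abbreviate $\eta=\eta(x)$. Put $\theta=y-x$ and $w=dx-(d-1)y$.

*Case 1: $y\le x$.* Here $(jx-s)_+=(dx-s)_+-(d-j)x$. By (7) and (4),

$$H_\omega(x)\le Cdx\,\eta(dx)-C(d-1)x\le Cdx\eta.$$

*Case 2: $y>x$ and $w\le0$.* If $j=d$, then $s\ge dx$. Otherwise $s\ge(j-1)x+1$. So $(jx-s)_+\le(x-1)(d-j)$, and the claim follows from (7) and (5).

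*Case 3: $y>x$ and $w>0$.* Since $\theta\ge1/(d-1)$, we have $w=x-(d-1)\theta\le x-1$. Define

$$\alpha=\begin{cases}(w+\theta)/y&\text{if }d\ge3,\\(x-1)/(y-1)&\text{if }d=2,\end{cases}\qquad z=(d-1)y+\frac w\alpha.$$

Then $0<\alpha<1$ and $\alpha(z-dx)=w(1-\alpha)$. We claim that every pair $(s,j)$ in the splitting satisfies

$$(jx-s)_+\le\alpha(z-s)_+-w(d-j).\tag{8}$$

For $j=d$, this reads $(w-u)_+\le(w-\alpha u)_+$ with $u=s-(d-1)y\ge0$. For $j<d$, the right side is affine in $s$ and the left side is convex, so we check the ends of the range of $s$. If $d\ge3$, equality holds at $s=(j-1)y$, and the right side is $(d-1-j)\theta\ge0$ at $s=jy$. If $d=2$, equality holds at $s=1$ and at $s=y$. This proves (8), and integration gives

$$H_\omega(x)\le\alpha H_\nu(z)-w(d-1)C.\tag{9}$$

Suppose that $d\ge3$. Then $dx\le z\le dy\le2dx$. By (4), the bound

$$H_\nu(m)\le C\left[m(\eta+1-1/d)+m-dx\right]$$

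holds at $m=dx$ and at $m=2dx$. By convexity it holds at $m=z$. Substituting in (9), with $\alpha z=dx-(d-1)^2\theta$ and $1-\alpha=(d-1)\theta/y$, we get

$$H_\omega(x)/C\le dx\eta-(d-1)\theta\left[(d-1)(\eta-1/d)-w/y\right].$$

By (5), $\eta\ge1-1/x$, which is at least both $1-1/d$ and $w/y$. So the bracket is nonnegative.

Suppose that $d=2$. Then $z-2x=w\theta/(x-1)\in[0,x]$. As $b\ge3$, (4) gives $H_\nu(m)\le C[m(\eta+1)-x]$ at $m=2x$ and at $m=3x$, hence at $m=z$. Now (9) and (5) give

$$H_\omega(x)/C\le\eta(\alpha y+w)+\alpha\theta=2x\eta-\theta\,\frac{y\eta-(x-1)}{y-1}\le2x\eta.$$

This completes the proof. □

We build covers by growing sets down the tree. Maintain a set $F$ of nodes, initially the root alone, and a family of subsets of $F$. To *expand* an internal node $v\in F$, replace it in $F$ by all its children, and in each set containing it by some of its children (at least one). New singleton sets may be started at any time. Eventually $F=S$, and we discard the singletons. The nodes that have ever belonged to a set form a subtree, so their weight bounds the cost of that set.

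**Lemma 3.2** *Every $b$-tree $T$ has a fractional $k$-restricted Steiner cover of cost at most $R_kc(T)$.*

*Proof* We grow a weighted family. Each set $\tau$ has a positive integer *capacity* at each of its nodes, and these capacities sum to $k$. Thus $|\tau|\le k$. For $v\in F$, let $\nu_v(\{s\})$ be the total weight of the sets having capacity $s$ at $v$. We keep every $\nu_v$ admissible, starting from the singleton root with weight $1+C$.

To expand $v$, apply Lemma 3.1 to $\nu_v$ with $d=d_v$. A set whose capacity is split into $j$ parts moves to a uniformly random ordered $j$-tuple of distinct children, with these parts as capacities. Each random choice is realized by dividing the weight of the set among its outcomes. At each child, start a singleton with capacity $k$ and weight $C(1-1/d)$. Every child now has the admissible measure $\nu'$, and the other measures are unchanged.

Each internal node is visited by sets of total weight $1+C$. So the final cost is at most $R_kc(T)$.

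For feasibility, we show that the weights $\xi$ always satisfy

$$\sum_\tau\xi_\tau(|\tau\cap A|-1)_+\le|A|-1\qquad(\emptyset\ne A\subseteq F),\tag{10}$$

with equality for $A=F$. Equality is preserved by (7). If $A$ contains no child of $v$, the inequality is unaffected. Otherwise, suppose that $A$ contains $a\ge1$ children, and let $A_0$ be $A$ with these children replaced by $v$. If $\tau$ becomes $\tau'$ by moving to the set $J$ of children, then

$$(|\tau'\cap A|-1)_+\le(|\tau\cap A_0|-1)+(|J\cap A|-1)_+.$$

For a random $j$-set $J$, the expectation of the last term is convex in $a$. Indeed, its increment is the probability that $J$ contains the added child and one of the previous ones, which grows with $a$. The expectation is $0$ at $a=1$ and $j-1$ at $a=d$, so it is at most $(j-1)(a-1)/(d-1)$. By (7), the left side of (10) is at most $(|A_0|-1)+(a-1)=|A|-1$.

Finally, $\pi(\tau)-1=|\tau|-1-\sum_{A\in\pi}(|\tau\cap A|-1)_+$. So (10) and the equality for $F=S$ imply (1). □

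Lemmas 2.1, 2.2 and 3.2 give our first theorem.

**Theorem 3.3** *For every $k\ge2$, we have $\sigma_k^*=R_k$ for UDGs (with $b=4$) and for trees of maximum degree at most $b+1$ (with any $b\ge3$).*

## 4 Integral Steiner covers

### 4.1 Cutting a tree into pieces

Let $X$ be a set of internal nodes of a $b$-tree $T$, containing the root. The *piece* of $u\in X$ consists of $u$ and the internal nodes reachable downward from $u$ without meeting another node of $X$. Its *exits* are the children of its nodes that lie outside it. If $v$ is $u$ or a descendant of $u$, let $D(u,v)$ be the product of the numbers of children of the nodes on the path from $u$ to $v$, excluding $v$.

The next lemma joins pieces by paths to leaves, as in [2], and chooses these paths at random, as for the witness trees of [3].

**Lemma 4.1** *Let $C,\varepsilon\ge0$. Suppose that $X$ is random, that every piece always has at most $k$ exits, and that $\Pr[u\in X]\le C(1-1/d_{p(u)})+\varepsilon$ for every internal non-root node $u$. Then $smt_k(S)\le(1+C+2\varepsilon)c(T)$.*

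*Proof* Let each internal node point to a uniformly random child, independently of $X$ and of the other nodes. Let $f(u)$ be the leaf reached from $u$ by following pointers. For each piece, take the set of terminals $f(u)$ over its exits $u$. By induction from the bottom, these sets form a $k$-restricted Steiner cover.

Each set is connected by its piece together with the paths from the exits. So an internal node $v$ is paid for once, and once more for every non-root $u\in X$ whose path to $f(u)$ contains $v$. The expected number of extra payments is $\sum_u\Pr[u\in X]/D(u,v)$, summed over the non-root nodes on the path from the root to $v$. Since

$$\frac{1-1/d_{p(u)}}{D(u,v)}=\frac1{D(u,v)}-\frac1{D(p(u),v)}$$

and $\sum_u1/D(u,v)\le2$, this is at most $C+2\varepsilon$. □

**Lemma 4.2** *For $b$-trees and $k>b$, we have $\sigma_k\le R_{k/b}$.*

*Proof* Let $\Lambda=\Phi(k)-\Phi(b)$, which equals $1/C_{k/b}$ by (2). Give the edge above $u$ length $1-1/d_{p(u)}$, and let $\ell(u)$ be the distance of $u$ from the root. Put an internal non-root node $u$ in $X$ if $(\ell(p(u)),\ell(u)]$ meets a uniformly random translate of $\Lambda\mathbb Z$. This happens with probability at most $(1-1/d_{p(u)})/\Lambda$.

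If $v$ lies in the piece of $u$, then (3) gives

$$\Phi(k)-\Phi(k/D(u,v))\le\ell(v)-\ell(u)<\Lambda,$$

so $D(u,v)<k/b$. Thus every exit $e$ has $D(u,e)<k$. The numbers $1/D(u,e)$ sum to one, so there are fewer than $k$ exits. Now apply Lemma 4.1. □

### 4.2 Sharp estimate for large $k$

The pieces above waste a constant fraction of their capacity. We now reduce the waste to $O(\log k)$ per piece. Let $B=b^{5b}$ and $K\ge B$. By (2), $\eta(B)=5(b-1)\ge3b$, and hence $C\le1$.

Put $g(x)=x\eta(x)-(x-1)$. Call a finitely supported probability measure $\mu$ on $[b,K]$ *good* if $H_\mu(x)\le Cg(x)$ for all real $x\ge b$. By (5) and (6), $\delta_K$ is good.

The *even split* of $s\ge b$ consists of $d$ parts equal to $s/d$. The *skew split* consists of $d-1$ parts equal to $1$ and one part equal to $s-d+1$. The *$y$-rounding* of a part $a<y$ replaces it at random by $1$ or $y$, preserving its expectation. It leaves parts $a\ge y$ unchanged.

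**Lemma 4.3** *Let $\mu$ be good and $2\le d\le b$. There are $y\in[b,B]$ and a randomized rule for choosing between the two splits with the following property. Draw $s$ from $\mu$, split it, pick a uniformly random part, and $y$-round it. The result equals $1$ with probability $C(1-1/d)$. If the value $1$ is replaced by $K$, the resulting distribution $\mu'$ is good.*

*Proof* For $0\le m\le C$, use the skew split on the lowest mass $m$ of $\mu$, dividing an atom if necessary, and the even split on the rest. Let $\omega_m$ be the measure on the parts, which has mass $d$. We claim that

$$H_{\omega_m}(x)\le C\left[dx\eta(x)-(x-1)\right]=C\left[dg(x)+(d-1)(x-1)\right]\tag{11}$$

if $m=0$ and $x\ge b$, and for every $m$ if $x\ge B$.

For $m=0$, we have $H_{\omega_0}(x)=H_\mu(dx)$, and (11) follows from (4).

Now let $x\ge B$ and $\eta=\eta(x)$. A value $s\le x+d-1$ contributes $dx-s$ to $H_{\omega_m}(x)$ under either split. So we may assume that the skew split is applied to some larger value. Then every evenly split value is at least $x$, and with $z=b^2x$ it satisfies

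$$(dx-s)_+\le\frac{(d-1)x}{z-x}(z-s)_+.$$

By (4), $H_\mu(z)\le Cz(\eta+1)$. Also $(d-1)z/(z-x)\le d-\frac34$, and the skew splits contribute at most $Cdx$ in total. Since $\eta\ge3b$,

$$H_{\omega_m}(x)\le Cx\left[d+\left(d-\tfrac34\right)(\eta+1)\right]\le Cx(d\eta-1).$$

This proves (11).

The function $q(m,y)=H_{\omega_m}(y)/(y-1)$ is continuous. By (11) and $g(b)=0$, we have $q(0,b)\le(d-1)C$. As $\omega_C$ has mass at least $(d-1)C$ at $1$, we have $q(C,B)\ge(d-1)C$. Hence $q(m,y)=(d-1)C$ at some point with $m=0$ and $b\le y\le B$, or with $y=B$. Use this point.

After rounding, the mass at $1$ is $q(m,y)=(d-1)C$, and the remaining mass lies in $[y,K]$. So $H_{\mu'}(x)=0$ for $x\le y$. Rounding does not change $H_{\omega_m}(x)$ for $x\ge y$. Thus, for $y\le x\le K$, (11) gives

$$H_{\mu'}(x)=\frac{H_{\omega_m}(x)-(d-1)C(x-1)}d\le Cg(x).$$

For $x\ge K$, both $H_{\mu'}$ and $Cg$ have slope one. □

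**Theorem 4.4** *For UDGs (with $b=4$) and for trees of maximum degree at most $b+1$ (with any fixed $b\ge3$), we have $R_k\le\sigma_k\le R_{k/b}$ for $k>b$, and*

$$\sigma_k=R_k+O\!\left(\frac1{k\log k}\right)\qquad\text{as }k\to\infty.$$

*Proof* By Lemmas 2.1, 2.2 and 4.2, only the asymptotic upper bound for $b$-trees remains. Let $Q=\lceil\beta\ln k\rceil$ for a sufficiently large constant $\beta$, and let $K=k-Q$. We may assume that $K\ge B$.

Assign a good measure $\mu_v$ to every node, starting with $\delta_K$ at the root and applying Lemma 4.3 with $d=d_v$ at each internal node $v$. Consider the following random process. The root has capacity $K$. Each internal node $v$ splits its capacity by the rule for $\mu_v$, and hands the parts to its children in uniformly random order. The parts are then rounded. A child whose rounded part is $1$ is *marked* and gets capacity $K$. Any other child takes its rounded part as its capacity. By induction, the capacity of $v$ has law $\mu_v$, and a non-root node $u$ is marked with probability $C(1-1/d_{p(u)})$.

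The root and the marked internal nodes define pieces. We generate these pieces from the top down, each with fresh randomness and in two stages. In the first stage, we keep splitting at internal nodes that receive a part larger than $B$; rounding does not affect such parts. This stage stops at pairwise incomparable nodes $u_1,\dots,u_l$, whose unrounded parts $a_1,\dots,a_l$ sum to $K$. In the second stage, we round $a_i$ and generate the rest of the piece in the subtree of $u_i$. Call this the *run* of $u_i$, and let $N_i$ be the number of exits of the piece in that subtree.

Splitting preserves sums, rounding preserves expectations, and every exit receives a part at least $1$. Hence $\mathbb EN_i\le a_i$.

Next, we bound the tail of $N_i$. If $u_i$ is a leaf, then $N_i=1$. Otherwise all parts in its run are at most $B$. Reveal the splits of the run one at a time, and consider the sum of (rounded part $-\,1$) over the nodes reached but not split. This sum is nonnegative and starts below $B$. Each split, with its roundings, changes it by at most $bB$ and lowers it by at least one in conditional expectation. By Azuma's inequality, the number of splits has an exponential tail. Each split adds at most $b-1$ exits, so

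$$\Pr[N_i\ge n]\le Ae^{-\gamma n},\tag{12}$$

where $A,\gamma>0$ depend only on $b$.

We now make the runs of one piece dependent. Random variables with values in $[0,Q]$ can always be coupled so that their sum stays in an interval of length $Q$. Indeed, inductively write the partial sum as a nondecreasing function, and the next variable as a nonincreasing function, of one uniform variable. Apply this to the variables $\min(N_i,Q)$, and generate each run conditionally on its variable. The sum has expectation at most $K$, so it always satisfies

$$\sum_i\min(N_i,Q)\le K+Q=k.$$

Each run keeps its own law, and a downward path meets at most one run of each piece. So the marking probabilities are unchanged.

Call a run *large* if $N_i>Q$. Let $X$ consist of the root, the marked internal nodes, and all nodes that are split in large runs. A large run now contributes only the exit $u_i$ to its original piece, and each of its split nodes forms a piece with at most $b$ exits. Thus every piece of $X$ has at most $k$ exits.

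If a node $v$ is split in a run starting $h$ levels above it, that run has more than $h$ exits. By (12), $v$ is split in a large run with probability at most $\sum_{h\ge0}Ae^{-\gamma\max(h,Q)}$. This is at most $k^{-2}$ when $\beta$ is large enough. Lemma 4.1 now gives $\sigma_k\le R_K+2k^{-2}$. Finally, by (3),

$$R_K-R_k=C_KC_k\left(\Phi(k)-\Phi(K)\right)\le C_KC_k\frac Qk=O\!\left(\frac1{k\log k}\right).\qquad\square$$

### 4.3 3-Restricted covers

Some error term in Theorem 4.4 is necessary, since $R_3=3$ for $b=4$.

**Theorem 4.5** *For UDGs, $\sigma_3=17/5$.*

*Proof* By Lemmas 2.1 and 2.2, it suffices to prove the upper bound for a $4$-tree $T$. We grow a random unweighted family, using the expansions of Sect. 3. A set may hold *tokens* at its nodes. To move from $v$ to $j$ children, it spends $j-1$ tokens held at $v$. New sets start with two tokens, so no set ever has more than three nodes.

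We maintain the following invariant for each node $v$ when it enters $F$:

- the total number $a$ of tokens held at $v$ is $0$ or $1$, and $p:=\Pr[a=1]\ge1/5$;
- the expected number of sets containing $v$ is at most $(3+p)/2$.

Initially the root lies in one set, which holds one token with probability $1/5$.

To expand $v$, let $d=d_v$. Choose $\ell\in\{0,1,2\}$ with $\ell\equiv a+d-1\pmod2$, so that $\mathbb E\ell=1$ if $d\le3$, and $\mathbb E\ell=4/5$ if $d=4$. This is possible because $\mathbb E\ell$ can take any value in $[o,2-o]$, where $o$ is the probability that $a+d-1$ is odd, and $o=1-p\le4/5$ when $d=4$. Start $(d-1+\ell-a)/2$ new sets at $v$, so that there are $d-1+\ell$ tokens there.

Let $\ell$ different sets keep one token each. If $\ell=2$, there are at least three tokens, so two such sets exist. Spend the other $d-1$ tokens: the sets that spend move to consecutive intervals of the $d$ children, each sharing an end with the next. Every other set moves to a single child. A set that keeps a token either reaches two children or may choose its child freely, so the kept tokens can be placed at different children. Finally, permute the children uniformly at random.

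The expected number $M$ of sets visiting $v$ satisfies

$$M\le\frac{3+p}2+\frac{d-1+\mathbb E\ell-p}2=1+\frac{d+\mathbb E\ell}2\le\frac{17}5.$$

Each child holds a token with probability $p'=\mathbb E\ell/d\ge1/5$. It lies in $(M+d-1)/d\le(3+p')/2$ sets in expectation, so the invariant is preserved.

The intervals connect all the children, so the hypergraph on $F$ stays connected. We end with a $3$-restricted Steiner cover of expected cost at most $\frac{17}5c(T)$. □

## 5 Approximation algorithms

In this section $G$ is a UDG, $b=4$, and $opt=smt(S)$.

### 5.1 $k$-Restricted relative greedy algorithm

This algorithm, adapted in [11] from [12], starts with the complete graph on $S$ in which $uv$ has length $cost(\{u,v\})$. The *gain* of $\tau$ is the decrease in the length of a minimum spanning tree when all edges inside $\tau$ are given length zero. While the tree has positive length, the algorithm selects a set of at most $k$ terminals with positive cost and maximum gain per cost, and sets the lengths inside it to zero. Its output weighs at most the total cost of the selected sets.

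The bound in [11] is $\rho_k(1+\ln(5/\rho_k))$. A fractional cover suffices for the analysis, by a form of the Bridge Lemma of [3].

**Theorem 5.1** *For every fixed $k\ge2$, the $k$-Restricted Relative Greedy Algorithm has approximation ratio at most $R_k(1+\ln(5/R_k))$ on UDGs.*

*Proof* Let $m>0$ be the current length of a minimum spanning tree. Let $\pi_\theta$ be the partition of $S$ into the components formed by the edges of current length at most $\theta$. Then

$$m=\int_0^\infty(|\pi_\theta|-1)\,d\theta,\qquad gain(\tau)=\int_0^\infty(\pi_\theta(\tau)-1)\,d\theta.$$

By (1), the fractional cover given by Theorem 3.3 satisfies $\sum_\tau\xi_\tau gain(\tau)\ge m$. Sets of cost zero have gain zero, so some set of positive cost has cost per gain at most $R_k\,opt/m$. The ends of a positive edge of the spanning tree have cost per gain equal to one.

Initially $m=smt_2(S)\le5\,opt$ by [11, Theorem 2.2]. Hence the total cost is at most

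$$\int_0^{5\,opt}\min(1,R_k\,opt/m)\,dm=R_k\left(1+\ln\frac5{R_k}\right)opt.\qquad\square$$

This improves the bound of [11] for every $k\ge3$, although the limit $1+\ln5$ is unchanged. For example, the guarantee obtained there with $k=64$ already holds with $k=16$, and the one obtained with $k=2^{40}$ holds with $k=2^{27}$.

### 5.2 3-Restricted matroid parity algorithm

Prömel and Steger [10] reduced the problem of finding a minimum-cost spanning hypertree with edges of size at most three to weighted linear matroid parity. Iwata and Kobayashi [7] solved the latter in deterministic polynomial time.

The costs of all pairs and triples can be computed in polynomial time [11, Sect. 3.1]. Since $cost$ is monotone under inclusion, any cover can be trimmed to a spanning hypertree at no extra cost. So we can compute an optimal $3$-restricted cover and output a spanning tree of the union of its trees. Theorem 4.5 gives the following bound.

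**Theorem 5.2** *This algorithm is a deterministic polynomial-time $17/5$-approximation for NWST in UDGs.*

For comparison, the algorithm of [11] that uses only pairs and triples has bound $13/3$. Relative greedy has a better guarantee than $17/5$ for large $k$, but the bound of [11] reaches it only for $k>64$.
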